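# The Limits of Slopes and Subdifferentials of Convex Functions in Infinite Dimension

Claude

*Autonomous unpublished manuscript*

The possible limits of the subdifferentials and slopes of a sequence of lower semicontinuous proper convex functions are studied without compactness assumptions. In an infinite-dimensional separable reflexive space, unless the slopes epi-converge to $+\infty$, the Painlevé-Kuratowski and bounded mixed limits of the subdifferentials are given along a subsequence by a convex function and one further scalar function, the *defect*. In separable Hilbert space and in $\ell_r$, $1<r<\infty$, the same pair gives the epi-limit of the slopes. The pairs that occur are characterized exactly.

In every infinite-dimensional reflexive space, the epi-limits of slopes having a bounded sublevel set at some positive level are characterized intrinsically. They include all lower semicontinuous functions with positive infimum. Up to an arbitrarily small error, this last property holds in a nonzero Banach space if and only if the space is infinite-dimensional and has an equivalent locally uniformly rotund norm. By contrast, in a Hilbert space, Wijsman convergence of the slopes forces convergence of the subdifferentials when the limit function is bounded below and its squared slope is of class $\mathcal C^1$.

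*Keywords:* Convex function, slope, Attouch's theorem, bounded mixed convergence, defect, locally uniformly rotund norm, Wijsman convergence.

*2020 Mathematics Subject Classification:* Primary 49J52; secondary 46B03, 47H05, 49J45.

## 1. Introduction

By Attouch's theorem [3], Mosco convergence of convex functions on a reflexive space amounts, after a normalization, to graph convergence of their subdifferentials. Daniilidis, Salas and Tapia-García [8] proved that in finite dimension, for a limit bounded from below, it is enough to test the epi-convergence of the slopes. Pérez-Aros, Thibault and Zagrodny [18] showed by examples that this fails in infinite dimension. They also introduced the bounded mixed convergence of subdifferentials, and proved that the three convergences coincide in separable Banach spaces under a compactness type assumption (CTA); see [17] for Asplund spaces. They identified the lack of maximality of limits of subdifferentials as the main obstacle. Non-maximal graph limits are exhibited in [1, 21], and García and Lassonde [12] showed that in reflexive spaces lower limits of maximal monotone operators are representable.

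These results leave open what the limits actually are when compactness is absent, and how they are related to each other. This paper addresses that question.

Our first main result, Theorem 3.4, concerns infinite-dimensional separable reflexive spaces. Leave aside the case where the slopes epi-converge to $+\infty$. Then, along a subsequence and up to constants, the functions epi-converge to some $g$, and there is a function $\rho\ge0$ of the dual variable alone with the following properties. The bounded mixed limit of the subdifferentials is the part of $\partial g$ where $\rho<\infty$, and their Painlevé-Kuratowski limit is the part where $\rho=0$. In a Hilbert space the slopes epi-converge to
$$x\mapsto\inf_{p\in\partial g(x)}\sqrt{\|p\|^2+\rho(p)^2},$$
and a similar formula holds in $\ell_r$. The function $\rho$ is a supremum of functions of the form "affine minus a nonnegative multiple of $g^*$", and every such pair $(g,\rho)$ occurs. In these spaces the theorem therefore lists all relations among the three convergences of [18]. It shows, for instance, that the result of [8] fails there for *every* nonconstant limit function.

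We then ask which functions are epi-limits of slopes for an arbitrary norm. In finite dimension such a limit is either $+\infty$ or again a slope. Let the space be infinite-dimensional, and either reflexive or with separable dual. Theorem 4.3 shows that a lower semicontinuous $S\ge0$ with a bounded sublevel set at some positive level is an epi-limit of slopes if and only if
$$\{S=0\}=\bigcap_{\varepsilon>0}\overline{\operatorname{co}}\,\{S\le\varepsilon\}.$$
Thus convexity survives only at the level zero. Theorem 5.2 finds the exact scope of this phenomenon. All lower semicontinuous functions with positive infimum can be prescribed, up to any given error, precisely in the infinite-dimensional spaces with an equivalent locally uniformly rotund norm.

Finally, Theorem 6.2 gives a positive result without compactness in Hilbert spaces. If $f$ is bounded below and its squared slope is $\mathcal C^1$, then Wijsman convergence of the epigraphs of the slopes implies graph convergence of the subdifferentials. Related results without compactness use different hypotheses. The slopes converge uniformly on bounded sets in [7], while convergence of the functions themselves is assumed in [14, 16].

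Section 2 collects preliminaries. Section 3 introduces the defect. Section 4 constructs sequences whose slopes have a prescribed limit. Section 5 treats renorming, and Section 6 treats Wijsman convergence.

## 2. Notions and preliminary results

Throughout, $(E,\|\cdot\|)$ is a real Banach space, and the dual norm is also written $\|\cdot\|$. We write $B(x,\delta)$ for an open ball, $\rightharpoonup$ for weak convergence, and $t^+=\max\{t,0\}$. The set of lower semicontinuous (lsc) proper convex functions on $E$ is $\Gamma(E)$, and $f^*$ is the conjugate of $f$.

### 2.1. Convergences

The lower and upper limits of a sequence of sets are denoted by $\operatorname{Li}$ and $\operatorname{Ls}$. When they agree, the sequence converges in the Painlevé-Kuratowski (P.K.) sense. For functions $\phi_k$ put
$$(\operatorname{li}\phi_k)(x)=\min_{x_k\to x}\liminf_k\phi_k(x_k)=\sup_{\delta>0}\liminf_k\inf_{B(x,\delta)}\phi_k,$$
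and define $\operatorname{ls}\phi_k$ likewise with $\limsup$. Both functions are lsc, and $\phi_k\xrightarrow{e}\phi$ means that both equal $\phi$. By Zarankiewicz's theorem, every sequence of functions on a separable space has an epi-convergent subsequence.

We use the bounded mixed convergence $\xrightarrow{b\mu}$ of [18, Definition 4.7] only when $E$ is separable and reflexive. There it means that the sequential lower and upper limits agree for the product of the norm topology of $E$ and the weak topology of $E^*$. Operators are identified with their graphs.

### 2.2. Slopes

The slope of $f\in\Gamma(E)$ is $s_f(x)=\inf\{\|p\|:p\in\partial f(x)\}$. The infimum is attained when finite. On $\operatorname{dom}f$ one has
$$s_f(x)=\sup_{y\ne x}\frac{(f(x)-f(y))^+}{\|x-y\|}.\tag{1}$$
Hence, if $f_k\xrightarrow{e}g$ with $g$ convex and continuous, then
$$s_g\le\operatorname{li}s_{f_k}.\tag{2}$$
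We call $p$ an $\eta$-subgradient of $f$ at $x$ if $f(x)+f^*(p)\le\langle p,x\rangle+\eta$.

**Theorem 2.1** (Brøndsted-Rockafellar, see [19])**.** *If $p$ is an $\eta$-subgradient of $f\in\Gamma(E)$ at $x$, there is $(y,q)\in\partial f$ with $\|y-x\|\le\sqrt\eta$ and $\|q-p\|\le\sqrt\eta$.*

For a continuous convex function $g$ put
$$o_g(x)=\inf_{\delta>0}\operatorname{diam}\partial g(B(x,\delta)).$$
This number is finite, and it vanishes exactly when $g$ is Fréchet differentiable at $x$ [19, Chapter 2].

### 2.3. Rotundity

A norm $|\cdot|$ is *locally uniformly rotund* (LUR) if $|z_n|\to|x|$ and $|x+z_n|\to2|x|$ imply $z_n\to x$. Every reflexive space, and every space with separable dual, has an equivalent LUR norm whose dual norm is LUR. A norm with LUR dual is Fréchet differentiable away from $0$. See [10] for these facts.

**Theorem 2.2** (Moltó-Orihuela-Troyanski [15], see also [20])**.** *The space $E$ has an equivalent LUR norm if and only if, for each $\varepsilon>0$, it is a countable union of sets $E_n$ such that each $x\in E_n$ lies in an open half-space $W$ with $\operatorname{diam}(W\cap E_n)<\varepsilon$.*

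For a continuous convex $g$ let $\Delta_g(x,z)=g(x)+g(z)-2g(\frac{x+z}2)$. We say that $g$ is *LUR at $x$* if $\Delta_g(x,z_n)\to0$ implies $z_n\to x$. This property is preserved by adding a continuous convex function. Note also that
$$g(z)+\langle z^*,x-z\rangle\le g(x)-\Delta_g(x,z)\qquad\text{for }z^*\in\partial g(z).\tag{3}$$

**Lemma 2.3.** *Let $\theta(t)=\sqrt{1+(t^+)^2}-1$.*

(a) *If $|\cdot|$ is an equivalent LUR norm, then $\theta(|\cdot|)$ is LUR at every point.*

(b) *If a continuous convex function $u$ is LUR at $x$ and $u(x)>0$, then $\theta\circ u$ is LUR at $x$.*

**Proof.** In case (a) put $u=|\cdot|$. In both cases
$$\Delta_{\theta\circ u}(x,z)=\Delta_\theta(u(x),u(z))+2\Big[\theta\Big(\tfrac{u(x)+u(z)}2\Big)-\theta\Big(u\big(\tfrac{x+z}2\big)\Big)\Big],$$
and both terms are nonnegative. The function $\theta$ is strictly convex and increasing on $[0,\infty)$. So $\Delta_{\theta\circ u}(x,z_n)\to0$ gives first $u(z_n)\to u(x)$ and then $u(\frac{x+z_n}2)\to u(x)$. Hence $z_n\to x$. □

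## 3. The defect of a sequence of convex functions

In this section $E$ is infinite-dimensional, separable and reflexive.

**Definition 3.1.** Let $g\in\Gamma(E)$. A *$g$-defect* is a function $\rho:\operatorname{dom}g^*\to[0,+\infty]$ that is the pointwise supremum of a family of functions
$$p\mapsto\langle p,x\rangle+c-Mg^*(p),\qquad x\in E,\ c\in\mathbb R,\ M\ge0.\tag{4}$$

The restriction of any nonnegative lsc convex function is a $g$-defect. If $g=\frac12\|\cdot\|^2$ on a Hilbert space, every nonnegative lsc function is one.

Let $f_k\in\Gamma(E)$. We say that $(p,r,\alpha)\in E^*\times\mathbb R^2$ is *attained* if there are $p_k\rightharpoonup p$ with
$$\limsup_k\|p_k-p\|\le r,\qquad\limsup_kf_k^*(p_k)\le\alpha.$$
Let $\|q\|_w=\sum_i2^{-i}|\langle q,z_i\rangle|$, where $\{z_i\}$ is dense in the unit sphere of $E$. This norm induces the weak topology on bounded sets. Put
$$\delta_k(p,r,\alpha)=\inf_{q\in E^*}\big\{\|q-p\|_w+(\|q-p\|-r)^++(f_k^*(q)-\alpha)^+\big\}.$$
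A triple is attained exactly when $\delta_k\to0$ there. It is attained along some subsequence exactly when $\liminf_k\delta_k=0$ there.

The functions $\delta_k$ are equi-Lipschitz, so the attained triples form a closed set. This set is also convex and stable under increasing $r$ or $\alpha$. It is therefore the epigraph of an lsc convex function $\Psi(p,r)$, which is nonincreasing in $r$ and equals $+\infty$ for $r<0$. We say that $\{f_k\}$ *has profile* $\Psi$ if, in addition, every triple attained along a subsequence is attained.

**Lemma 3.2.** *Suppose that $f_k\xrightarrow{e}g\in\Gamma(E)$ and that $\{f_k\}$ has profile $\Psi\not\equiv+\infty$. Then $\Psi(p,r)\ge g^*(p)$ for all $(p,r)$, and*
$$\rho(p):=\inf\{r\ge0:\Psi(p,r)\le g^*(p)\},\qquad p\in\operatorname{dom}g^*,\tag{5}$$
*is a $g$-defect. For $x\in E$, $p\in E^*$ and $r\ge0$, the following are equivalent:*

(i) *$p\in\partial g(x)$ and $\rho(p)\le r$;*

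(ii) *there are $(x_k,p_k)\in\partial f_k$ with $x_k\to x$, $p_k\rightharpoonup p$ and $\limsup_k\|p_k-p\|\le r$;*

(iii) *property* (ii) *holds along a subsequence.*

**Proof.** Let $p_k\rightharpoonup p$ and $x\in\operatorname{dom}g$. Take $x_k\to x$ with $f_k(x_k)\to g(x)$. Then
$$f_k^*(p_k)\ge\langle p_k,x_k\rangle-f_k(x_k)\to\langle p,x\rangle-g(x).$$
So $\Psi(p,r)\ge g^*(p)$, and $\Psi$ is proper. By lower semicontinuity, the infimum in (5) is attained when finite.

Let $0\le r<\rho(p)$, so that $\Psi(p,r)>g^*(p)$. There is an affine minorant $(q,s)\mapsto\langle q,x\rangle+c-ts$ of $\Psi$ whose value at $(p,r)$ exceeds $g^*(p)$. We have $t\ge0$, because $\Psi$ is nonincreasing in $s$. Since $s\ge0$ on $\operatorname{dom}\Psi$, we may increase $t$ slightly and assume $t>0$. The function
$$q\mapsto t^{-1}\big(\langle q,x\rangle+c-g^*(q)\big)$$
has the form (4) and exceeds $r$ at $p$. It is at most $\rho$, as one sees by taking $s=\rho(q)$. These functions, together with the zero function, have supremum $\rho$.

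Assume (i). Then $(p,r,g^*(p))$ is attained by some sequence $\{p_k\}$. Take $x_k\to x$ with $f_k(x_k)\to g(x)$. Then $f_k(x_k)+f_k^*(p_k)-\langle p_k,x_k\rangle\to0$, and Theorem 2.1 gives (ii). Clearly (ii) implies (iii).

Assume (iii). Along the subsequence, $f_k^*(p_k)=\langle p_k,x_k\rangle-f_k(x_k)$ has upper limit at most $\langle p,x\rangle-g(x)$. Hence
$$g^*(p)\le\Psi(p,r)\le\langle p,x\rangle-g(x)\le g^*(p),$$
which is (i). □

The next lemma is the converse. The auxiliary function $\tau$ in its proof is a type in the sense of Krivine and Maurey [13].

**Lemma 3.3.** *Let $g\in\Gamma(E)$ and let $\rho$ be a $g$-defect. There are functions $f_k$, each a maximum of finitely many continuous affine functions, that epi-converge to $g$ and have a profile $\Psi\not\equiv+\infty$ satisfying* (5).

**Proof.** *Step 1: choice of $\Psi$.* For each $p\in\operatorname{dom}g^*$, the value in (4) depends continuously on $(x,c,M)$. By separability, $\rho=\sup_n\rho_n$ for a sequence of functions $\rho_n$ of the form (4), with parameters $(x_n,c_n,M_n)$. Let
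$$\lambda_n=\frac1{2n(1+\|x_n\|+|c_n|+M_n)},$$
$$\Psi(p,r)=g^*(p)+\sup_n\lambda_n(\rho_n(p)-r)^+\qquad(p\in\operatorname{dom}g^*,\ r\ge0),$$
and $\Psi=+\infty$ elsewhere. For $r\ge0$, this is the supremum of $g^*(p)$ and the functions
$$(1-\lambda_nM_n)g^*(p)+\lambda_n(\langle p,x_n\rangle+c_n-r).$$
As $\lambda_nM_n<1$, the function $\Psi$ is lsc and convex. It is nonincreasing in $r$ and satisfies (5). Since $\lambda_n\rho_n(p)\to0$ on $\operatorname{dom}g^*$, we also have
$$\inf_r\Psi(p,r)=g^*(p).\tag{6}$$

*Step 2: choice of $f_k$.* Take dense sequences $(p_j,r_j,\alpha_j)$ in $\operatorname{epi}\Psi$, $(u_i,\beta_i)$ in $\operatorname{epi}g$, and $q_i$ in $E^*$, with $q_1=0$. Let $K_k=\operatorname{co}\{(p_j,r_j):j\le k\}$.

Take a weakly null sequence $\{y_k\}$ of unit vectors in $E^*$. After extraction, the limit $\tau(p,r)=\lim_k\|p+ry_k\|$ exists for all $p$ and all $r\ge0$, uniformly on compact sets. The function $\tau$ is convex and continuous, and
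$$\tau(p,r)\ge\max\{\|p\|,\ r-\|p\|\}.\tag{7}$$
After a further extraction we may assume, for all $(p,r)\in K_k$ and $i\le k$, that
$$\big|\,\|p-q_i+ry_k\|-\tau(p-q_i,r)\big|\le\tfrac1k,\qquad|r\langle y_k,u_i\rangle|\le\tfrac1k.\tag{8}$$
Define
$$f_k(x)=\max_{j\le k}\big(\langle p_j+r_jy_k,x\rangle-\alpha_j\big).$$
If $x_k\to x$, then (6) gives $\liminf_kf_k(x_k)\ge\sup_j(\langle p_j,x\rangle-\alpha_j)=g(x)$. By (8), $f_k(u_i)\le\beta_i+1/k$ for $k\ge i$. Since $\operatorname{ls}f_k$ is lsc, it follows that $\operatorname{ls}f_k\le g$. Thus $f_k\xrightarrow{e}g$.

*Step 3: the profile.* Each $(p_j,r_j,\alpha_j)$ is attained by the sequence $\{p_j+r_jy_k\}_k$. By closedness, every point of $\operatorname{epi}\Psi$ is attained.

Conversely, let $(q,r,\alpha)$ be attained along a subsequence by $\xi_k\rightharpoonup q$. The epigraph of $f_k^*$ is the convex hull of the upward rays from the points $(p_j+r_jy_k,\alpha_j)$, $j\le k$. So, for large $k$ in the subsequence,
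$$\xi_k=p^k+r^ky_k\quad\text{with}\quad(p^k,r^k)\in K_k,\quad\Psi(p^k,r^k)\le f_k^*(\xi_k).$$
By (7) and (8) with $i=1$, the pairs $(p^k,r^k)$ are bounded. Hence $p^k\rightharpoonup q$, and we may assume $r^k\to r'$. Weak lower semicontinuity gives $\Psi(q,r')\le\alpha$ and, for each $i$,
$$r+\|q-q_i\|\ge\liminf_k\|\xi_k-q_i\|\ge\tau(q-q_i,r')\ge r'-\|q-q_i\|.$$
Therefore $r'\le r$ and $\Psi(q,r)\le\alpha$. □

Slopes depend on the norm. To compute their limit exactly we use the following property, where $1<m<\infty$:
$$\|p+y_k\|^m-\|y_k\|^m\to\|p\|^m\quad\text{whenever }p\in E^*\text{ and }y_k\rightharpoonup0\text{ in }E^*.\tag{P$_m$}$$
Hilbert spaces satisfy it with $m=2$, and $E=\ell_r$, $1<r<\infty$, satisfies it with $m=r/(r-1)$.

**Theorem 3.4.** *Let $E$ be an infinite-dimensional separable reflexive space.*

(a) *Let $f_k\in\Gamma(E)$ satisfy $\operatorname{li}s_{f_k}\not\equiv+\infty$. After passing to a subsequence and adding constants to the $f_k$, there are $g\in\Gamma(E)$ and a $g$-defect $\rho$ such that $f_k\xrightarrow{e}g$ and*
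$$\partial f_k\xrightarrow{b\mu}\{(x,p)\in\partial g:\rho(p)<\infty\},\qquad\partial f_k\xrightarrow{P.K.}\{(x,p)\in\partial g:\rho(p)=0\}.\tag{9}$$
*If* (P$_m$) *holds, then also*
$$s_{f_k}\xrightarrow{e}S,\qquad S(x)=\inf_{p\in\partial g(x)}\big(\|p\|^m+\rho(p)^m\big)^{1/m}.\tag{10}$$

(b) *Conversely, for every $g\in\Gamma(E)$ and every $g$-defect $\rho$ there are Lipschitz convex functions $f_k\xrightarrow{e}g$ satisfying* (9), *and also* (10) *if* (P$_m$) *holds.*

**Proof.** In case (a), pass to a subsequence with $(a_k,a_k^*)\in\partial f_k$, $a_k\to a$ and $a_k^*\rightharpoonup a^*$. Normalize by $f_k(a_k)=0$. After extraction, $f_k\xrightarrow{e}g$ for some lsc convex $g$. This function is proper, since $g(a)\le0$ and $g\ge\langle a^*,\cdot-a\rangle$.

For large $r$ the triple $(a^*,r,\langle a^*,a\rangle)$ is attained. The equi-Lipschitz functions $\delta_k$ are therefore pointwise bounded. By separability, they converge pointwise after another extraction. The resulting sequence has a profile $\Psi\not\equiv+\infty$, and Lemma 3.2 applies.

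In case (b), Lemma 3.2 applies to the sequence of Lemma 3.3.

In both cases, (9) follows from the equivalence of (i), (ii) and (iii), used with arbitrary $r$ and with $r=0$. Assume (P$_m$). If $p\in\partial g(x)$ and $\rho(p)<\infty$, then (ii) gives
$$(\operatorname{ls}s_{f_k})(x)^m\le\|p\|^m+\rho(p)^m.$$
So $\operatorname{ls}s_{f_k}\le S$.

Conversely, suppose that $x_k\to x$ and $s_{f_k}(x_k)\to\sigma<\infty$ along a subsequence. Choose $p_k\in\partial f_k(x_k)$ of minimal norm. After extraction, $p_k\rightharpoonup p$ and $\|p_k-p\|\to r$. Then $p\in\partial g(x)$, $\rho(p)\le r$ and $\sigma^m=\|p\|^m+r^m$. Hence $\sigma\ge S(x)$. □

In the excluded case $\operatorname{li}s_{f_k}\equiv+\infty$, both limits of the subdifferentials are empty. Example 6.2 of [18] corresponds to the indicator function of $\{0\}$ with $\rho(p)=\langle p,e_1\rangle^+$. Example 6.4 of [18] corresponds to a constant function with $\rho(0)=1$.

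**Corollary 3.5.** *Let $E$ be as in Theorem 3.4 and satisfy* (P$_m$). *For every $f\in\Gamma(E)$ and $0<\lambda<1$ there are $f_k\in\Gamma(E)$ with*
$$s_{f_k}\xrightarrow{e}s_f,\qquad f_k\xrightarrow{e}\lambda f,\qquad\partial f_k\xrightarrow{b\mu}\lambda\partial f,\qquad\partial f_k\xrightarrow{P.K.}(\operatorname{argmin}f)\times\{0\}.$$

**Proof.** Take $g=\lambda f$ and $\rho(p)=(\lambda^{-m}-1)^{1/m}\|p\|$. □

**Corollary 3.6.** *Let $E$ be as in Theorem 3.4. A nonempty set $A\subset E\times E^*$ is a P.K. limit of subdifferentials of functions in $\Gamma(E)$ if and only if there are $h\le g$ in $\Gamma(E)$ with*
$$A=\{(x,p):g(x)+h^*(p)=\langle p,x\rangle\}.$$

**Proof.** For necessity, take $g$ and $\Psi$ from the proof of Theorem 3.4(a). Since $A\ne\emptyset$, the lsc convex function $\Psi(\cdot,0)\ge g^*$ is proper. It is thus the conjugate of some $h\in\Gamma(E)$ with $h\le g$, and (5) and (9) give the formula. For sufficiency, apply Theorem 3.4(b) to the $g$-defect $\rho=h^*-g^*$. □

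## 4. Prescribing the epi-limit of slopes

We now drop separability, reflexivity and (P$_m$). The functions below are suprema of tilted tangent planes. Suprema of tangent planes are a familiar tool for extending jets by convex functions, see e.g. [4]. Here the tilts lie in a direction that tends weak* to zero.

**Proposition 4.1.** *Let $E$ be infinite-dimensional, let $g:E\to\mathbb R$ be convex and continuous, and let $S:E\to[0,+\infty]$ be lsc with $S\ge s_g$. Assume that $g$ is LUR at every $x$ with $S(x)>s_g(x)$. Then there are continuous convex functions $f_k\xrightarrow{e}g$ such that*
$$S-2o_g\le\operatorname{li}s_{f_k}\le\operatorname{ls}s_{f_k}\le S.$$

**Proof.** By the Josefson-Nissenzweig theorem [11, Chapter XII], there are unit vectors $e_k^*\in E^*$ tending weak* to $0$. For $(z,z^*)\in\partial g$ and $0\le w\le k$ put
$$\pi_k(z,z^*,w)=\begin{cases}0&\text{if }\|z^*+we_k^*\|\ge S(z),\\ (1+w)^{-1}&\text{otherwise.}\end{cases}$$
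Let $f_k$ be the supremum, over all such $(z,z^*,w)$, of the affine functions
$$\ell(x)=g(z)+\langle z^*,x-z\rangle+w\langle e_k^*,x\rangle-\pi_k(z,z^*,w).\tag{11}$$

*Step 1: convergence of the functions.* For $0\le w\le k$ we have
$$g(x)+w\langle e_k^*,x\rangle-\frac1{1+w}\le f_k(x)\le g(x)+k\langle e_k^*,x\rangle^+.$$
In particular $f_k$ is continuous. Let $x_k\to x$, so that $t_k:=\langle e_k^*,x_k\rangle\to0$. Use $w=k$ when $t_k\ge0$, and an arbitrarily large fixed $w$ when $t_k<0$. This gives
$$f_k(x_k)-kt_k^+\to g(x).\tag{12}$$
The distance from $x$ to $\ker e_k^*$ tends to $0$, so there are $\bar x_k\in\ker e_k^*$ with $\bar x_k\to x$. Hence $f_k\xrightarrow{e}g$.

In the next two steps, fix $x\in E$ and $p\in\partial g(x)$ with $\|p\|=s_g(x)$.

*Step 2: the upper bound.* Suppose $S(x)<\infty$. Choose $w_k\in[0,2S(x)]$ with $\|p+w_ke_k^*\|=S(x)$. For large $k$, the function (11) associated with $(x,p,w_k)$ is a minorant of $f_k$ with $\pi_k=0$. Its value at $\bar x_k$ tends to $g(x)$, and so does $f_k(\bar x_k)$. Thus $p+w_ke_k^*$ is an $\eta_k$-subgradient of $f_k$ at $\bar x_k$, with $\eta_k\to0$. Theorem 2.1 gives $(\operatorname{ls}s_{f_k})(x)\le S(x)$.

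*Step 3: the lower bound.* By (2), it suffices to show that $\liminf_ks_{f_k}(x_k)\ge\sigma$ whenever $x_k\to x$ and $\|p\|<\sigma<S(x)-2o_g(x)$. In this situation $g$ is LUR at $x$.

Choose $\kappa>o_g(x)$ and $\sigma'$ with $\sigma+\kappa<\sigma'<S(x)-\kappa$. Choose $\delta>0$ such that
$$S(z)>\sigma'+\kappa\quad\text{and}\quad\|z^*-p\|\le\kappa\qquad\text{for }z\in B(x,\delta),\ z^*\in\partial g(z).$$
Let $w_k\in(0,2\sigma']$ be the least positive number with $\|p+w_ke_k^*\|=\sigma'$. Take a unit vector $v_k\in E$ with $\langle p+w_ke_k^*,v_k\rangle\ge\sigma+\kappa$. As $\|p\|<\sigma$, we have $\langle e_k^*,v_k\rangle>0$.

Let $h$ be the supremum of $g-(1+2\sigma')^{-1}$ and of all functions $g(z)+\langle z^*,\cdot-z\rangle$ with $(z,z^*)\in\partial g$ and $\|z-x\|\ge\delta$. It is convex and continuous, and $h(x)<g(x)$ by (3). Fix $r>0$ so small that $h\le g(x)-2\sigma r$ on $B(x,2r)$.

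Consider a function $\ell$ as in (11). If $z\in B(x,\delta)$ and $w\ge w_k$, then $\langle z^*+we_k^*,v_k\rangle\ge\sigma$, so
$$\ell(x_k-rv_k)\le f_k(x_k)-\sigma r.$$
If $z\in B(x,\delta)$ and $w<w_k$, then $\|z^*+we_k^*\|<\sigma'+\kappa<S(z)$, so $\pi_k\ge(1+2\sigma')^{-1}$. In this case, and also when $z\notin B(x,\delta)$, we have $\ell\le h+we_k^*$. By (12), for large $k$ and uniformly over these $\ell$,
$$\ell(x_k-rv_k)\le g(x)-2\sigma r+kt_k^+\le f_k(x_k)-\sigma r.$$
Hence $f_k(x_k-rv_k)\le f_k(x_k)-\sigma r$ for large $k$, and (1) gives $s_{f_k}(x_k)\ge\sigma$. □

Replacing $f_k$ by $\max\{f_k,-k\}$ changes none of these limits. So the $f_k$ may be taken bounded below. Together with (2), the proposition gives the following.

**Corollary 4.2.** *Let $E$ be infinite-dimensional, and let $g$ be convex, Fréchet differentiable and LUR at every point. A function $S$ is the epi-limit of the slopes of some sequence in $\Gamma(E)$ epi-converging to $g$ if and only if $S$ is lsc and $S\ge s_g$.*

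We can now describe limits of slopes without reference to $g$. The slopes are computed with the given norm, on which nothing is assumed.

**Theorem 4.3.** *Let $E$ be infinite-dimensional and have an equivalent LUR norm whose dual norm is LUR. This holds, for example, if $E$ is reflexive or $E^*$ is separable. Let $S:E\to[0,+\infty]$ be such that $\{S\le\varepsilon_0\}$ is bounded, possibly empty, for some $\varepsilon_0>0$. Then the following are equivalent:*

(a) *$s_{f_k}\xrightarrow{e}S$ for some sequence $\{f_k\}$ in $\Gamma(E)$;*

(b) *$S$ is lsc and $\{S=0\}=\bigcap_{\varepsilon>0}\overline{\operatorname{co}}\,\{S\le\varepsilon\}$.*

*In particular, every lsc function with positive infimum is an epi-limit of slopes.*

**Proof.** (a)⇒(b). Epi-limits are lsc. Let $x$ belong to the intersection in (b); we must show that $S(x)=0$. Let $R>0$ bound the diameter of $\{S\le\varepsilon_0\}$, and let $0<\varepsilon\le\varepsilon_0$.

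Take a convex combination $\sum_i\lambda_ia^i$ of points of $\{S\le\varepsilon\}$ within distance $\varepsilon$ of $x$. Choose $(a_k^i,p_k^i)\in\partial f_k$ with $a_k^i\to a^i$ and $\limsup_k\|p_k^i\|\le\varepsilon$. Put $x_k=\sum_i\lambda_ia_k^i$. For large $k$,
$$f_k(x_k)-f_k(a_k^1)-\langle p_k^1,x_k-a_k^1\rangle\le\sum_i\lambda_i\langle p_k^i-p_k^1,a_k^i-a_k^1\rangle\le3\varepsilon R.$$
By Theorem 2.1, there is a point within $\sqrt{3\varepsilon R}$ of $x_k$ where the slope of $f_k$ is at most $\|p_k^1\|+\sqrt{3\varepsilon R}$. As $\varepsilon$ is arbitrary, $S(x)=0$.

(b)⇒(a). Let $|\cdot|$ be an equivalent LUR norm with LUR dual, and let $\varphi=\theta(|\cdot|)$ as in Lemma 2.3. This function is Lipschitz, Fréchet differentiable and everywhere LUR. If $\inf S>0$, apply Proposition 4.1 to a small positive multiple of $\varphi$.

Otherwise put $\varepsilon_n=2^{-n}\varepsilon_0$ and $C_n=\overline{\operatorname{co}}\,\{S\le\varepsilon_n\}$. These sets are nonempty and bounded. Let $d_n$ be the $|\cdot|$-distance to $C_n$.

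The function $d_n$ is Fréchet differentiable at each $x\notin C_n$. Indeed, its subgradients have dual norm at most $1$, while its $\eta$-subgradients at $x$ have dual norm at least $1-\eta/d_n(x)$. If $x_i\to x$, $p_i\in\partial d_n(x_i)$ and $p\in\partial d_n(x)$, then $(p+p_i)/2$ is an $\eta_i$-subgradient at $x$ with $\eta_i\to0$. Hence $|p+p_i|\to2$, and $p_i\to p$ because the dual norm is LUR.

Fix $M>\sup_{C_0}\varphi$ and put
$$g_{n,j}=\theta\big(d_n+(\varphi-M)/j\big),\qquad n,j\ge1.$$
These convex functions have a common Lipschitz constant $L$ for $\|\cdot\|$. Each vanishes on a neighbourhood of $C_n$, and is therefore Fréchet differentiable everywhere. If $x\notin C_n$, Lemma 2.3 shows that $g_{n,j}$ is LUR at $x$ for large $j$. Define
$$g=L^{-1}\sum_{n,j\ge1}2^{-j}\varepsilon_{n+1}\,g_{n,j}.$$
The series converges because each $g_{n,j}$ has a zero in the bounded set $C_0$. The Lipschitz constants of its terms are summable, so $g$ is Fréchet differentiable.

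If $S(x)=0$, then $x$ lies in every $C_n$ and $s_g(x)=0$. If $S(x)>0$, then by (b) there is a least $N\ge1$ with $x\notin C_N$. In this case $g$ is LUR at $x$, and
$$s_g(x)\le\sum_{n\ge N}\varepsilon_{n+1}=\varepsilon_N<S(x).$$
Proposition 4.1 applies with $o_g=0$. □

## 5. Limits of slopes and renorming

Rotundity entered Section 4 as a tool. We now show that it is necessary.

**Lemma 5.1.** *Let $F\subset E$ be nonempty, and let $f_k\in\Gamma(E)$ satisfy $\operatorname{ls}s_{f_k}\le1$ on $F$ and $\operatorname{li}s_{f_k}>1$ outside $F$. Then there is a Lipschitz convex function $h$ on $E$ such that each $x\notin F$ admits a continuous affine function $\ell$ with $\ell\le h$ on $F$ and $\ell(x)>h(x)$.*

**Proof.** For each $a\in F$ choose $(a_k,a_k^*)\in\partial f_k$ with $a_k\to a$ and $\limsup_k\|a_k^*\|\le1$. Fix $b\in F$ and normalize by $f_k(b_k)=0$. The inequalities
$$\langle b_k^*,a_k-b_k\rangle\le f_k(a_k)\le\langle a_k^*,a_k-b_k\rangle$$
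show that $\{f_k(a_k)\}$ is bounded. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$ and put
$$\ell_{a,k}=f_k(a_k)+\langle a_k^*,\cdot-a_k\rangle,\qquad\ell_a=\lim_{\mathcal U}\ell_{a,k},\qquad h=\sup_{a\in F}\ell_a.$$
Since $\ell_{a',k}(a_k)\le f_k(a_k)$ for all $a,a'\in F$, we have $h(a)=\lim_{\mathcal U}f_k(a_k)$ on $F$. So $h$ is finite, convex and $1$-Lipschitz.

Suppose that a point $x$ admits no $\ell$ as in the statement. Then the closed convex envelope of $h|_F$ is at most $h(x)$ at $x$. Given $\eta>0$, there is thus a convex combination $x'=\sum_i\lambda_ia^i$ of points of $F$ with
$$\|x'-x\|\le\eta,\qquad\sum_i\lambda_ih(a^i)\le h(x)+\eta.$$
Choose $a\in F$ with $\ell_a(x)\ge h(x)-\eta$, and put $x_k'=\sum_i\lambda_ia_k^i$. By convexity,
$$\lim_{\mathcal U}\big(f_k(x_k')-\ell_{a,k}(x_k')\big)\le h(x)+\eta-\ell_a(x')\le3\eta.$$
So for infinitely many $k$, the functional $a_k^*$ is a $4\eta$-subgradient of $f_k$ at $x_k'$. As $\eta$ is arbitrary, Theorem 2.1 gives $(\operatorname{li}s_{f_k})(x)\le1$. Hence $x\in F$. □

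**Theorem 5.2.** *For a Banach space $E\ne\{0\}$ the following are equivalent:*

(a) *$E$ is infinite-dimensional and has an equivalent LUR norm;*

(b) *for every lsc $S:E\to(0,+\infty]$ with $\inf S>0$ and every $\varepsilon>0$ there are $f_k\in\Gamma(E)$ with*
$$S-\varepsilon\le\operatorname{li}s_{f_k}\le\operatorname{ls}s_{f_k}\le S;$$

(c) *for every closed $F\subset E$ there are $f_k\in\Gamma(E)$ with $\operatorname{ls}s_{f_k}\le1$ on $F$ and $\operatorname{li}s_{f_k}=+\infty$ outside $F$.*

**Proof.** (a)⇒(b). Lemma 2.3 provides an everywhere LUR function $g$ with Lipschitz constant at most $\min\{\inf S,\varepsilon/4\}$. Then $2o_g\le\varepsilon$, and Proposition 4.1 applies.

(b)⇒(c). Take $S=1$ on $F$ and $S=+\infty$ elsewhere.

(c)⇒(a). Suppose first that $\dim E<\infty$, and let $F$ consist of two points. Normalize the $f_k$ as in the proof of Lemma 5.1. A subsequence epi-converges to some $g\in\Gamma(E)$ that is finite on $F$. Its subdifferentials converge to $\partial g$ by Attouch's theorem [3, Theorem 3.66]. Hence the domain of $\partial g$ lies in $F$. This is impossible, since that domain is dense in the convex set $\operatorname{dom}g\supset F$. So $E$ is infinite-dimensional.

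Fix $\varepsilon>0$. By Stone's theorem on $\sigma$-discrete refinements, $E$ is covered by countably many families $\mathcal V_n$, each consisting of pairwise disjoint open sets of diameter less than $\varepsilon$. The closed set $F_n=E\setminus\bigcup\mathcal V_n$ is nonempty because $E$ is connected and unbounded. Let $h_n$ be the function given for $F_n$ by (c) and Lemma 5.1.

For rational $q$, let $E_{n,q}$ be the set of points $x$ with $h_n(x)\le q$ for which some continuous affine $\ell$ satisfies
$$\ell(x)>q\quad\text{and}\quad\operatorname{diam}\{\ell>h_n\}<\varepsilon.$$
These sets cover $E$. Indeed, let $x\in V\in\mathcal V_n$ and take $\ell$ from Lemma 5.1. The set $\{\ell>h_n\}$ is convex, contains $x$ and misses $F_n$. Being connected, it lies in $V$. So $x\in E_{n,q}$ for any rational $q\in[h_n(x),\ell(x))$.

Finally, for $x\in E_{n,q}$ and a corresponding $\ell$, we have
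$$\{\ell>q\}\cap E_{n,q}\subset\{\ell>h_n\}.$$
The set $\{\ell>q\}$ contains an open half-space containing $x$. Theorem 2.2 now gives an equivalent LUR norm. □

Thus (b) holds in every infinite-dimensional separable Banach space. It fails for every equivalent norm on $\ell_\infty$, which has no LUR renorming [10].

## 6. Wijsman convergence of slopes

Let $H$ be a Hilbert space, identified with its dual, and give $H\times\mathbb R$ the Hilbert product norm. We say that $s_{f_k}\to s_f$ *in the Wijsman sense* if
$$d(c,\operatorname{epi}s_{f_k})\to d(c,\operatorname{epi}s_f)\qquad\text{for every }c\in H\times\mathbb R.$$
In finite dimension this is the same as epi-convergence. Throughout this section we assume that $f_k,f\in\Gamma(H)$, that this convergence holds, and that $V:=\frac12s_f^2$ is finite and of class $\mathcal C^1$.

Fix a free ultrafilter $\mathcal U$, and let $\widehat H\supset H$ be the corresponding ultrapower, which is a Hilbert space. Let $\widehat A\subset\widehat H\times\widehat H$ consist of the classes of bounded sequences $(x_k,p_k)\in\partial f_k$. This set is cyclically monotone, and it is nonempty by the Wijsman convergence. Since the resolvents of the $\partial f_k$ are nonexpansive, $I+\widehat A$ is onto. By the theorems of Minty and Rockafellar [6], $\widehat A=\partial\Phi$ for some $\Phi\in\Gamma(\widehat H)$. Put $\widehat V=\frac12s_\Phi^2$.

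**Lemma 6.1.** *For $x\in H$ one has $\widehat V(x)=V(x)$ and*
$$\widehat V(x+D)\ge V(x)+\langle\nabla V(x),D\rangle-o(\|D\|)\qquad\text{as }D\to0\text{ in }\widehat H.\tag{13}$$
*For each compact $K\subset H$ there is $C$ such that $\widehat V(x+D)\ge V(x)-C\|D\|$ for all $x\in K$ and all sufficiently small $D$.*

**Proof.** Approximating $(x,s_f(x))$ by points of $\operatorname{epi}s_{f_k}$ gives $s_\Phi(x)\le s_f(x)$. Every $Y\in\operatorname{epi}s_\Phi$ is represented by points of $\operatorname{epi}s_{f_k}$, so
$$\|Y-c\|\ge d(c,\operatorname{epi}s_f)\qquad(c\in H\times\mathbb R).\tag{14}$$
Taking $Y=c=(x,s_\Phi(x))$ gives $s_\Phi(x)=s_f(x)$.

If $V(x)=0$, then $\nabla V(x)=0$ and (13) is trivial. Otherwise $s_f$ is differentiable at $x$, with gradient $\xi$ say. Let $c_0=(x,s_f(x))$, and let $\nu$ be the unit vector in the direction $(\xi,-1)$. Differentiability gives $d(c_0+t\nu,\operatorname{epi}s_f)=t-o(t)$ as $t\downarrow0$. For fixed $M>0$, apply (14) with $c=c_0+M\|Y-c_0\|\nu$ and square. This yields
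$$\langle Y-c_0,\nu\rangle\le\frac{\|Y-c_0\|}{2M}+o(\|Y-c_0\|)\qquad(Y\in\operatorname{epi}s_\Phi,\ Y\to c_0).$$
As $M$ is arbitrary, $\nu$ is a Fréchet normal to $\operatorname{epi}s_\Phi$ at $c_0$. Equivalently, $\xi$ is a Fréchet subgradient of $s_\Phi$ at $x$, and (13) follows.

For the last assertion we may assume $s_\Phi(x+D)<s_f(x)$. Apply (14) with $Y=(x+D,s_\Phi(x+D))$ and $c=(x,s_\Phi(x+D))$. We obtain $z\in H$ with
$$\|z-x\|\le2\|D\|,\qquad s_f(z)\le s_\Phi(x+D)+2\|D\|.$$
The assertion follows because $V$ and $\nabla V$ are bounded on a uniform neighbourhood of $K$. □

For smooth functions with equal slopes, a comparison of gradients along a gradient curve appears in [5, 9]. Here $\Phi$ is nonsmooth and only (13) is available. We use instead a variation of De Giorgi's energy-dissipation functional [2].

**Theorem 6.2.** *Let $H$ be a Hilbert space and $f_k,f\in\Gamma(H)$. Assume that $f$ is bounded below and that $s_f^2$ is finite and of class $\mathcal C^1$. If $s_{f_k}\to s_f$ in the Wijsman sense, then $\partial f_k\xrightarrow{P.K.}\partial f$.*

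**Proof.** If $p\in\partial f(x)$, monotonicity gives $s_f(x+tp)\ge\|p\|$ for $t>0$. By continuity, $\|p\|=s_f(x)$. So $\partial f(x)$ consists of one point, written $\nabla f(x)$.

Fix $x\in H$, and let $\gamma$ solve $\gamma'=-\nabla f(\gamma)$, $\gamma(0)=x$. By [6, Theorems 3.1 and 3.2], the function $s_f(\gamma(t))^2$ is nonincreasing and equals $-(f\circ\gamma)'(t)$. It is integrable because $f$ is bounded below. Hence
$$Ts_f(\gamma(T))^2\to0\qquad(T\to\infty).\tag{15}$$
Every Lipschitz curve $c$ in $H$ satisfies
$$\int_0^T\Big(\tfrac12\|c'\|^2+V(c)\Big)\ge f(c(0))-f(c(T)),$$
with equality for $\gamma$. The Euler-Lagrange equation therefore gives $\gamma\in\mathcal C^2$ and $\gamma''=\nabla V(\gamma)$.

Let $P(t)$ be the element of least norm in $\partial\Phi(\gamma(t))$, and put $u=\gamma'+P$. The map $P$ is strongly measurable, being the pointwise limit of the Yosida approximations along $\gamma$. By Lemma 6.1, $\|u(t)\|\le2s_f(\gamma(t))$. We show that $u=0$ almost everywhere.

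Fix $T>0$. For $0\le\lambda<1$, let $\gamma_\lambda\in W^{1,2}(0,T;\widehat H)$ solve
$$\gamma_\lambda'+\partial\Phi(\gamma_\lambda)\ni(1-\lambda)u,\qquad\gamma_\lambda(0)=x.$$
Then $\gamma_0=\gamma$. By [6, Lemma 3.1], the difference $D_\lambda=\gamma_\lambda-\gamma$ satisfies
$$\|D_\lambda(t)\|\le\lambda\int_0^T\|u\|.\tag{16}$$
Existence of $\gamma_\lambda$ and the chain rule $(\Phi\circ\gamma_\lambda)'=\langle(1-\lambda)u-\gamma_\lambda',\gamma_\lambda'\rangle$ are given by [6, Theorem 3.6]. They yield
$$\int_0^T\Big(\tfrac12\|\gamma_\lambda'\|^2+\widehat V(\gamma_\lambda)\Big)+\Phi(\gamma_\lambda(T))-\Phi(x)\le\frac{(1-\lambda)^2}2\int_0^T\|u\|^2,$$
with equality for $\lambda=0$. Subtract that equality, use the convexity of $\|\cdot\|^2$ and of $\Phi$, and integrate $\langle\gamma',D_\lambda'\rangle$ by parts. We obtain
$$\int_0^T\Big(\widehat V(\gamma+D_\lambda)-V(\gamma)-\langle\nabla V(\gamma),D_\lambda\rangle\Big)+\langle u(T),D_\lambda(T)\rangle\le\Big(\frac{\lambda^2}2-\lambda\Big)\int_0^T\|u\|^2.$$
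Divide by $\lambda$ and let $\lambda\downarrow0$. By Lemma 6.1 and (16), the integrand on the left, divided by $\lambda$, is uniformly bounded below and has nonnegative lower limit. Fatou's lemma gives
$$\int_0^T\|u\|^2\le\|u(T)\|\int_0^T\|u\|.$$
By the Cauchy-Schwarz inequality, $\int_0^T\|u\|^2\le T\|u(T)\|^2$. The right side tends to $0$ by (15). Hence $u=0$ almost everywhere.

Thus $(\gamma(t),-\gamma'(t))\in\widehat A$ for almost every $t$. Since $\widehat A$ is closed, $(x,\nabla f(x))\in\widehat A$. This means that
$$\lim_{\mathcal U}d\big((x,\nabla f(x)),\partial f_k\big)=0.$$
The point $x$ and the ultrafilter were arbitrary, so $\partial f\subset\operatorname{Li}\partial f_k$. Every point of $\operatorname{Ls}\partial f_k$ is then monotonically related to $\partial f$, and belongs to it by maximality. □

**Remark 6.3.** Theorem 6.2 covers every convex $f$ of class $\mathcal C^2$ that is bounded below, with no regularity required of the $f_k$. By Corollary 3.5, Wijsman convergence cannot be replaced by epi-convergence. We do not know whether the smoothness of $s_f^2$ can be dropped. Nor do we know whether one can take $\varepsilon=0$ in Theorem 5.2(b) outside the spaces of Theorem 4.3.

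## References

[1] S. Adly, H. Attouch, R. T. Rockafellar: *Preservation or not of the maximally monotone property by graph-convergence*, J. Convex Analysis 30 (2023) 413–440.

[2] L. Ambrosio, N. Gigli, G. Savaré: *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, Basel (2008).

[3] H. Attouch: *Variational Convergence for Functions and Operators*, Pitman, London (1984).

[4] D. Azagra, C. Mudarra: *Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$*, Proc. London Math. Soc. 114 (2017) 133–158.

[5] T. Boulmezaoud, P. Cieutat, A. Daniilidis: *Gradient flows, second-order gradient systems and convexity*, SIAM J. Optim. 28 (2018) 2049–2066.

[6] H. Brézis: *Opérateurs Maximaux Monotones et Semi-Groupes de Contractions dans les Espaces de Hilbert*, North-Holland, Amsterdam (1973).

[7] A. Daniilidis, D. Drusvyatskiy: *The slope robustly determines convex functions*, Proc. Amer. Math. Soc. 151 (2023) 4751–4756.

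[8] A. Daniilidis, D. Salas, S. Tapia-García: *A slope generalization of Attouch theorem*, Math. Programming 212 (2025) 319–348.

[9] A. Daniilidis, D. Salas, S. Tapia-García: *Determination of (unbounded) convex functions via Crandall-Pazy directions*, arXiv:2504.07259 (2025).

[10] R. Deville, G. Godefroy, V. Zizler: *Smoothness and Renormings in Banach Spaces*, Longman, Harlow (1993).

[11] J. Diestel: *Sequences and Series in Banach Spaces*, Springer, New York (1984).

[12] Y. García, M. Lassonde: *Limits of sequences of maximal monotone operators*, arXiv:1101.5574 (2011).

[13] J.-L. Krivine, B. Maurey: *Espaces de Banach stables*, Israel J. Math. 39 (1981) 273–295.

[14] M. Lassonde: *Subdifferential stability and subdifferential sum rules*, arXiv:1812.11464.

[15] A. Moltó, J. Orihuela, S. Troyanski: *Locally uniformly rotund renorming and fragmentability*, Proc. London Math. Soc. 75 (1997) 619–640.

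[16] M. Muratori, G. Savaré: *Gradient flows and evolution variational inequalities in metric spaces. II: Variational convergence*, arXiv:2612.15092 (2026).

[17] P. Pérez-Aros, L. Thibault, D. Zagrodny: *Convergence of slopes in Asplund spaces*, J. Convex Analysis 32 (2025) 661–680.

[18] P. Pérez-Aros, L. Thibault, D. Zagrodny: *Convergence of subdifferentials versus convergence of slopes*, J. Convex Analysis 33 (2026) 1013–1048.

[19] R. R. Phelps: *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Springer, Berlin (1993).

[20] M. Raja: *On locally uniformly rotund norms*, Mathematika 46 (1999) 343–358.

[21] G. Wachsmuth: *Maximal monotone operators with non-maximal monotone graphical limit*, Examples and Counterexamples 2 (2022), art. no. 100073.
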